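# Sharp Relative Instability and Vanishing Coverage in Cross-validated Model Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard cross-validation (CV) interval for comparing two algorithms is justified by relative stability. Bayle, Janson, and Mackey showed that, in fixed dimension, two soft-thresholding fits with nearby penalties have relative loss stability $\Omega(\sqrt n)$. We replace this lower bound by an asymptotic identity for both soft-thresholding and the Lasso. The identity allows growing penalty gaps and growing dimension, including $p\gg n$ for the Lasso, and it locates the penalty at which stability returns. We then compute the coverage of the CV interval when the dimension and the number of folds may both grow. Coverage can tend to zero, and leave-one-out CV can declare the worse model significantly better with probability tending to one. In high dimensions, a sharp threshold in the number of folds separates exact coverage from zero coverage.

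## 1 Introduction

Cross-validation (Stone, 1974) is a standard way to decide which of two learning algorithms predicts better. The usual confidence interval for their difference in test error is asymptotically exact, under mild moment conditions, when the *relative loss stability* $r$ of the comparison tends to zero (Bayle et al., 2020; see also Austern & Zhou, 2020).

Bayle, Janson & Mackey (2026), henceforth BJM, proved that $r=\Omega(\sqrt n)$ for two soft-thresholding (ST) fits in a sparse Gaussian linear model of fixed dimension. They observed the matching upper bound and the resulting undercoverage in simulations. This leaves open how large the instability is and how much coverage it can cost.

**Our contributions.** Section 3 gives the exact asymptotics of $r$ for ST and the Lasso in growing dimension (Theorem 3.1), and a necessary and sufficient condition for relative stability (Corollary 3.2). Section 4 shows that CV with many folds can reverse the comparison (Theorem 4.1), gives a closed-form coverage formula (Theorem 4.2), and derives a phase transition in the number of folds (Corollary 4.3).

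**Related work.** The closest work after BJM is that of Xu, Zheng & Yang (2026). They derive limit laws and valid intervals for close competitors, including nearby Lasso fits, under more general data distributions than ours. Their framework holds both the dimension and the number of folds fixed, whereas the phenomena in Section 4 require at least one of these to grow. Luo et al. (2027) use one extra fit to control the CV variance in expectation, and Fava (2026) obtains normal limits under a locality condition. Pintelas (2027) computes variance inflation for single learners in proportional dimension. For quantile regression he finds growth in the number of folds and conjectures the leave-one-out behavior. We know of no earlier exact formula for $r$ in these comparisons, nor a proof that their coverage can vanish.

Our proofs use the row and column deletion method of El Karoui et al. (2013) and Javanmard & Montanari (2018). Writing cross-fold covariances as products of influences goes back to Kumar et al. (2013). The reversal in Theorem 4.1 is related to two classical facts: leave-one-out CV resembles AIC (Stone, 1977), and Lasso AIC increases with the penalty between knots of the path (Zou et al., 2007).

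**Notation.** Limits are taken as $n\to\infty$, and dependence on $n$ is suppressed. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{soft}_\mu(x)=\operatorname{sign}(x)(|x|-\mu)_+$, with $\operatorname{sign}(0)=0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$. Following Erdős et al. (2013), we write $A\prec B$ or $A=O_\prec(B)$ if, for every $a>0$, $|A|\le n^aB$ w.o.p.

## 2 Preliminaries

Let $Z_0,Z_1',Z_1,Z_2,\dots$ be i.i.d., and put $\mathbf Z=(Z_1,\dots,Z_n)$ and $\mathbf Z'=(Z_1',Z_2,\dots,Z_n)$.

**Definition 2.1 (Relative loss stability; Kumar et al., 2013; BJM).** For a loss $h$, let $\bar h(Z_0,\mathbf Z)=h(Z_0,\mathbf Z)-\mathbb E[h(Z_0,\mathbf Z)\mid\mathbf Z]$. Define
$$\gamma(h)=\mathbb E\big[(\bar h(Z_0,\mathbf Z)-\bar h(Z_0,\mathbf Z'))^2\big],\quad \sigma^2(h)=\operatorname{Var}\big(\mathbb E[h(Z_0,\mathbf Z)\mid Z_0]\big),\quad r(h)=\frac{n\gamma(h)}{\sigma^2(h)}.$$
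We call $h$ *relatively stable* if $r(h)\to0$.

The data $Z_i=(X_i,Y_i)$ follow the model of BJM,
$$Y_i=X_i^\top\beta^\star+\varepsilon_i,\qquad X_i\sim\mathcal N(0,\mathbf I_p),\qquad \varepsilon_i\sim\mathcal N(0,\tau^2)\text{ independent of }X_i,$$
except that $p$ may depend on $n$. The noise level $\tau>0$, the number $s$, and the nonzero coefficients $\beta^\star_1,\dots,\beta^\star_s$ are fixed. The other $q=p-s\ge1$ coordinates are zero and are called *null*.

Let $\mathbf X,\mathbf Y,\varepsilon$ collect the training features, responses, and noise. The estimator $\hat\beta_\mu$ is one of the following:

- **ST:** $\hat\beta_{\mu j}=\operatorname{soft}_{\mu/n}(\hat\beta_{\mathrm{OLS},j})$, where $\hat\beta_{\mathrm{OLS}}$ is the least squares estimator.
- **Lasso** (Tibshirani, 1996): the minimizer of $\frac12\|\mathbf Y-\mathbf X\beta\|^2+\mu\|\beta\|_1$, which is almost surely unique (Tibshirani, 2013).

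We compare the penalties $\lambda$ and $\lambda+\delta$ through
$$h(Z_0,\mathbf Z)=(Y_0-X_0^\top\hat\beta_\lambda)^2-(Y_0-X_0^\top\hat\beta_{\lambda+\delta})^2 .$$
The results are expressed through a standardized penalty and a nominal number of false positives:
$$t=\frac{\lambda}{\tau\sqrt n},\qquad m(\mu)=2q\,\bar\Phi\Big(\frac{\mu}{\tau\sqrt n}\Big),\qquad m=m(\lambda),\qquad M=1+m .$$

**Assumption 2.2.** We have $\lambda\to\infty$, $\delta=\Omega(1)$ with $\delta>0$, and $\lambda+\delta=O(\sqrt{n\log n})$. For some fixed $\eta>0$, we have $p\le n^{1-\eta}$ in the case of ST, and $p\le n^{1/\eta}$ and $M\delta\le n^{1-\eta}$ in the case of the Lasso.

Our main tool reduces each null coordinate to a scalar thresholding problem, accurately enough to resolve the effect of one observation. Put $d=p$ for ST and $d=M$ for the Lasso, and let $\rho=\sqrt{d/n}=O(n^{-\eta/2})$ and $G=\mathbf X^\top\varepsilon$.

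**Lemma 2.3 (Scalar representation).** *Suppose Assumption 2.2 holds and $\tau=1$. For each null $j$ and $\mu\in\{\lambda,\lambda+\delta\}$, there are a symmetric function $U_{\mu j}$ of $\mathbf Z$, and functions $V_{\mu j}$ and $c_j=1+O_\prec(n^{-1/2})$ of $(Z_2,\dots,Z_n)$, such that:*

*(a) $n\hat\beta_{\mu j}=(c_j+O_\prec(\rho^2))\operatorname{soft}_\mu(U_{\mu j})$. For ST, $c_j=1$ and the error term is absent.*

*(b) $U_{\mu j}=G_j+O_\prec(\sqrt d)$.*

*(c) $U_{\mu j}=V_{\mu j}+\varepsilon_1X_{1j}+O_\prec(\rho)$ and $V_{\lambda+\delta,j}-V_{\lambda j}\prec\delta\rho$.*

*(d) $V_{\lambda j}$ is a mixture of centered Gaussians with random variance $n(1+O_\prec(\rho))$.*

*Moreover, $\|\hat\beta_\mu(\mathbf Z)-\hat\beta_\mu(\mathbf Z')\|\prec\sqrt M/n$.*

The proof, in Appendix B, deletes first a column and then a row.

## 3 Main Results

Our main theorem says that the instability is governed by the number of false positives eliminated between the two penalties.

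**Theorem 3.1 (Exact relative instability of ST and Lasso comparisons).** *Suppose Assumption 2.2 holds. Let $\kappa(x)=2(x-1+e^{-x})/x$ and $\Delta=m(\lambda)-m(\lambda+\delta)$. For both ST and the Lasso,*
$$\frac{n^2}{\delta^2}\sigma^2(h)\to4\tau^2s,\qquad \gamma(h)=(1+o(1))\frac{4\tau^4\kappa(\delta/\tau)\,\Delta}{n^2}+o\Big(\frac{\delta^2}{n^3}\Big).$$
*Hence, if $s\ge1$,*
$$r(h)=(1+o(1))\,\frac{n\tau^2\kappa(\delta/\tau)\,\Delta}{s\,\delta^2}+o(1).\tag{1}$$
*The squared error loss of each algorithm on its own is relatively stable.*

Appendix C contains the proof. Evaluating $\Delta$ by the mean value theorem gives the following.

**Corollary 3.2 (Sharp rate and stability threshold).** *Suppose Assumption 2.2 holds and $s\ge1$.*

*(a) If $\delta=\Theta(1)$, then*
$$r(h)=(1+o(1))\,\frac{2q\,\tau\,\kappa(\delta/\tau)\,\varphi(t)}{s\,\delta}\,\sqrt n+o(1).$$
*In particular, the comparison is relatively stable if and only if $t^2-\log(nq^2)\to+\infty$.*

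*(b) If $\lambda+\delta=O(\sqrt n)$, then $r(h)=\Theta(q\sqrt n/\delta)$, so the comparison is not relatively stable.*

The main theorem of BJM is the limit of $\sigma^2(h)$ together with the order of the lower bound, for fixed $p$, $\lambda=O(\sqrt n)$, and $\delta=\Theta(1)$. For the parameters of their simulations, part (a) gives $r(h)\approx1.15\sqrt n$. Part (b) shows that the penalties need not be close: comparing $\sqrt n$ with $2\sqrt n$ is also unstable.

BJM also state their lower bound for the Lasso. Their argument compares a main term of order $n^{-5/4}$ with an error bound of order $\lambda n^{-3/2}$, which is conclusive only when $\lambda=o(n^{1/4})$. Theorem 3.1 covers the remaining range and does not use that argument.

## 4 Consequences of Relative Instability for Cross-validation

Split $N=nk/(k-1)$ observations into $k\ge2$ folds $B_1',\dots,B_k'$ of size $n_0=N/k$, and let $B_l$ be the complement of $B_l'$. Leave-one-out CV is the case $k=n+1$. The CV error and the test error are
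$$\hat R=\frac1N\sum_{l=1}^k\sum_{i\in B_l'}h(Z_i,Z_{B_l}),\qquad R=\frac1k\sum_{l=1}^k\mathbb E[h(Z_0,Z_{B_l})\mid Z_{B_l}].$$
We study the interval $\mathrm{CI}=\hat R\pm z\hat\sigma/\sqrt N$ of Bayle et al. (2020), with $z=\Phi^{-1}(1-\alpha/2)$ for a fixed $\alpha\in(0,1)$. Here $\hat\sigma^2$ is either of their estimators: the empirical variance of all $N$ held-out losses or, if $n_0\ge2$, the average of the unbiased within-fold sample variances.

Throughout this section, Assumption 2.2 holds and $\delta=\Theta(1)$. For ST we also assume $t^2=o(\log n)$. These conditions include all the penalties in the main theorem of BJM.

**Theorem 4.1 (Many folds reverse the comparison).** *Suppose $k\ge M^2n^\eta$.*

*(a) If $m\to\infty$, then*
$$\frac{\sqrt N(\hat R-R)}{\hat\sigma}=-(1+o_P(1))\frac{\varphi(t)}{\bar\Phi(t)}\sqrt m,\qquad\text{so}\qquad\mathbb P(R\in\mathrm{CI})\to0 .$$

*(b) If $t=\Omega(1)$ and $m/t^2\to\infty$, then $\mathbb P\big(R>0\text{ and }\mathrm{CI}\subset(-\infty,0)\big)\to1$.*

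*(c) If $p$ is fixed, $s\ge1$, and $t\to t_0<\infty$, then, for i.i.d. standard normal $W_0,\dots,W_q$,*
$$\frac{\sqrt N(\hat R-R)}{\hat\sigma}\ \xrightarrow{d}\ -\frac{\sqrt s\,W_0+\sum_{j=1}^q|W_j|\mathbf 1\{|W_j|>t_0\}}{\big(s+\sum_{j=1}^q\mathbf 1\{|W_j|>t_0\}\big)^{1/2}} .$$

The proof is in Appendix E. For example, take leave-one-out CV with $\lambda=\sqrt n$, $\delta=1$, and any $p\to\infty$ with $p\le n^{1/2-\eta}$. With probability tending to one, the larger penalty has the smaller test error, yet the CV test finds the smaller penalty significantly better. This happens although $\mathbb E[\hat R-R]=0$ for every $n$.

The next theorem describes how coverage decays as folds are added. Define
$$\Lambda=\frac{\varphi(t)}{\bar\Phi(t)}\cdot\frac{k-1}{\sqrt{2k-3}}\left[\varphi\Big(\frac{t}{\sqrt{2k-3}}\Big)+\varphi\big(t\sqrt{2k-3}\big)\right].\tag{2}$$

**Theorem 4.2 (Exact asymptotic coverage).** *Suppose $m/(1+t)^4\to\infty$ and that, for each large $n$, either $km\le n^{1-\eta}$ or $k\ge M^2n^\eta$. Then*
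$$\mathbb P(R\in\mathrm{CI})=2\Phi\Big(\frac z{\sqrt{1+\Lambda}}\Big)-1+o(1).\tag{3}$$
*If also $k^2=o(m)$, then $\sqrt N(\hat R-R)/(\hat\sigma\sqrt{1+\Lambda})\xrightarrow{d}\mathcal N(0,1)$.*

The proof is in Appendix F. When $m\le n^{1/3-\eta}$, the condition on $k$ holds automatically, so (3) applies from two folds up to leave-one-out. At $t=3$ and $\alpha=0.05$, the leading term of (3) is about $0.95$, $0.73$, and $0.46$ for $k=2$, $10$, and $100$. When $k^2=o(m)$ and $\tau$ is known, widening the interval by the factor $\sqrt{1+\Lambda}$ restores exact coverage.

**Corollary 4.3 (Phase transition in the number of folds).** *Suppose $m/(1+t)^4\to\infty$ and $m\le n^{1/3-\eta}$.*

*(a) If $t=O(1)$, then $\limsup\mathbb P(R\in\mathrm{CI})<1-\alpha$ for every sequence $k$, and the coverage tends to zero if and only if $k\to\infty$.*

*(b) If $t\to\infty$, put $k^\star=t^2/(8\log t)$. For every fixed $\epsilon\in(0,1)$,*
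$$\mathbb P(R\in\mathrm{CI})\to\begin{cases}1-\alpha&\text{if }k\le(1-\epsilon)k^\star,\\ 0&\text{if }k\ge(1+\epsilon)k^\star.\end{cases}$$

**Proof.** By (2), $\Lambda\asymp(1+t)\sqrt k\exp\{-t^2/(4k-6)\}$. With (3), this gives (a). The right side increases in $k$ and equals $t^{2-2/c+o(1)}$ at $k=ck^\star$, which gives (b). ∎

BJM ask whether relative instability always invalidates CV inference. Bayle et al. (2020) already note that their central limit theorem can hold without finite loss stability. Part (b) gives a negative answer for the ST and Lasso comparisons themselves. For $s\ge1$ they have $r(h)\asymp tm\sqrt n\to\infty$, yet the interval is asymptotically exact for every fixed $k$.

## 5 Conclusions and Future Work

The relative instability of ST and Lasso comparisons has an exact asymptotic form, even in high dimensions. Its size alone does not determine validity: the same comparison can have nominal or zero coverage, depending on the number of folds.

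Our analysis is limited to independent Gaussian features, a fixed signal, and deterministic penalties, and it does not reach $m\asymp n$. When $m$ is of order $n^{1/3}$ or larger, Theorem 4.2 also omits fold counts between roughly $n/m$ and $m^2$. These cases remain open.

## References

- Austern, M., Zhou, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.
- Bayle, A., Janson, L., Mackey, L. (2026). The relative instability of model comparison with cross-validation. *ICML*. arXiv:2508.04409.
- Bayle, P., Bayle, A., Janson, L., Mackey, L. (2020). Cross-validation confidence intervals for test error. *NeurIPS*.
- Davidson, K., Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*.
- El Karoui, N., Bean, D., Bickel, P., Lim, C., Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS* 110.
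- Erdős, L., Knowles, A., Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* 14.
- Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.
- Javanmard, A., Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.
- Kumar, R., Lokshtanov, D., Vassilvitskii, S., Vattani, A. (2013). Near-optimal bounds for cross-validation via loss stability. *ICML*.
- Luo, H., Cheng, Q., Cremers, D., Meng, L. (2027). One more fit can eliminate variance overestimation in cross-validated model comparison. arXiv:2612.43100.
- Pintelas, E. (2027). The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595.
- Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* 6.
- Stone, M. (1974). Cross-validatory choice and assessment of statistical predictions. *JRSS B* 36.
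- Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *JRSS B* 39.
- Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *JRSS B* 58.
- Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electron. J. Stat.* 7.
- Xu, X., Zheng, D., Yang, Y. (2026). Cross-validation inference for comparing procedures with similar predictive performance. arXiv:2612.26897.
- Zou, H., Hastie, T., Tibshirani, R. (2007). On the "degrees of freedom" of the lasso. *Ann. Statist.* 35.

## A Additional Notation and Standard Bounds

Dividing $Y,\beta^\star,\lambda,\delta$ by $\tau$ divides $h$ by $\tau^2$, so we take $\tau=1$. Throughout, $\mu\in\{\lambda,\lambda+\delta\}$, $S=\{1,\dots,s\}$, and $x_j$ is column $j$ of $\mathbf X$. Primes mark quantities computed from $\mathbf Z'$. The letters $c,C$ denote positive constants, and $a>0$ is a fixed exponent that may be taken arbitrarily small. Put
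$$H=\frac{\mathbf X^\top\mathbf X}n-\mathbf I,\qquad D=\frac n\delta(\hat\beta_\lambda-\hat\beta_{\lambda+\delta}),\qquad e=\frac{\hat\beta_\lambda+\hat\beta_{\lambda+\delta}}2-\beta^\star .$$
Factoring the difference of squares gives
$$h(Z_0,\mathbf Z)=-\frac{2\delta}n\,X_0^\top D\,(\varepsilon_0-X_0^\top e).\tag{4}$$

We use four standard facts.

- **(F1)** If a standard Gaussian vector $x$ is independent of $u$, then $x^\top u\prec\|u\|$. A sum of $K$ independent centered variables with uniformly bounded moments of every order is $O_\prec(\sqrt K)$.
- **(F2)** For $K\le n^{1-\eta/2}$, $\max_{|I|\le K}\|H_{II}\|_{\mathrm{op}}\prec\sqrt{K/n}$. Indeed, the singular values of an $n\times K$ standard Gaussian matrix lie within $\sqrt K+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001). A union bound over $I$ gives the claim.
- **(F3)** Let $f$ be the $\mathcal N(0,n)$ density. If $v=n(1+O(n^{-c}))$, $u=O(\sqrt{n\log n})$, and $u'-u=O(n^{1/2-c})$, then the $\mathcal N(0,v)$ density at $u'$ is $(1+o(1))f(u)$, uniformly. For $W\sim\mathcal N(0,v/n)$ and $i=1,2$,
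$$\mathbb P(|W|>t)\sim2\bar\Phi(t),\quad \mathbb E[|W|;|W|>t]\sim2\varphi(t)\asymp(1+t)\bar\Phi(t),\quad \mathbb E(|W|-t)_+^i\asymp\frac{\bar\Phi(t)}{(1+t)^i}.$$
- **(F4)** Given $\varepsilon$, the $G_j$ are i.i.d. $\mathcal N(0,\|\varepsilon\|^2)$. If $p\le n$, then $\hat\beta_{\mathrm{OLS}}-\beta^\star$ is distributed as a standard Gaussian vector divided by the square root of an independent $\chi^2_{n-p+1}$ variable.

Our $\prec$ bounds are uniform in their indices, so polynomially many of them hold simultaneously. Every fixed moment of $\|\hat\beta_\mu\|$ is at most polynomial in $n$, by (F4) for ST and by $\|\hat\beta_\mu\|_1\le\|\mathbf Y\|^2/(2\mu)$ for the Lasso. Exceptional events therefore contribute $O(n^{-C})$, for every $C$, to the expectations below. We call such terms *negligible* and omit them.

The Lasso optimality (KKT) conditions are $\mathbf X^\top(\mathbf Y-\mathbf X\hat\beta_\mu)\in\mu\,\partial\|\hat\beta_\mu\|_1$. *Monotonicity* refers to monotonicity of this subdifferential. If $\hat\beta_{\lambda j}$ and $\hat\beta_{\lambda+\delta,j}$ have the same nonzero sign $\varsigma_j$, then
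$$D_j+(HD)_j=\varsigma_j\ \text{ for the Lasso},\qquad D_j=\varsigma_j\ \text{ for ST}.\tag{5}$$

**Lemma A.1 (Size of the fits).** *We have $\|\hat\beta_\mu\|_0\prec M$, $\|\hat\beta_\mu-\beta^\star\|\prec\sqrt{M/n}$, and $\|D\|\prec\sqrt M$. In particular, the signs on $S$ are correct w.o.p. The same bounds hold after deleting a row or a null column, or both, and uniformly over noise variances in $[1,1+n^{-\eta/2}]$.*

**Proof.** For ST, (F3) and (F4) show that the number of selected nulls is conditionally binomial with mean $O(m)$. Each coordinate error is $O_\prec(n^{-1/2})$, and $|D_j|\le1$. The claims follow.

For the Lasso, we first bound the support. If $t\le1$, then $p=O(M)$ and there is nothing to prove. Otherwise let
$$J=S\cup\{j:|G_j|>(1-1/\log n)\lambda\}.$$
Since $t^2=O(\log n)$, (F4) and a binomial tail bound give $|J|\prec M$.

Put $K=\lceil n^aM\rceil$, and let $\tilde\beta$ minimize the Lasso objective subject to $|\operatorname{supp}(\beta)\cup J|\le K$. Write $I=\operatorname{supp}(\tilde\beta)\cup J$ and $u=n(\tilde\beta-\beta^\star)_I$. The KKT conditions on $I$ read
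$$u+H_{II}u=G_I-\mu\zeta,\qquad\zeta\in\partial\|\tilde\beta_I\|_1.\tag{6}$$
By (F2), $\|u\|\prec\sqrt{nK}$ and $\|H_{II}u\|\prec K$. For $j\in I\setminus J$ we have $|u_j+\mu\zeta_j|\ge\lambda$, so $|(H_{II}u)_j|\ge\sqrt n/\log n$. Thus $|I\setminus J|\prec K^2/n$, and $|I|<K$ w.o.p.

Any single coordinate of $\tilde\beta$ can then be varied without violating the constraint. So $\tilde\beta$ satisfies all the KKT conditions and equals $\hat\beta_\mu$. Since $a$ is arbitrary, $\|\hat\beta_\mu\|_0\prec M$.

For every $t$, equation (6) on $\operatorname{supp}(\hat\beta_\mu)\cup S$ now gives the error bound. Subtracting the KKT conditions at the two penalties and using monotonicity gives $D^\top(\mathbf I+H)D\le\|D\|_1\prec\sqrt M\|D\|$, and (F2) bounds $\|D\|$. The argument is unchanged for the stated variants. ∎

## B Proof of Lemma 2.3: Scalar representation

**The Lasso.** Let $\beta^\circ$ be the fit without column $j$, with residual vector $\mathbf r^\circ$. Let $\beta^-$ be the fit without column $j$ and row 1, with residual vector $\mathbf r^-$. Pad both fits with a zero in coordinate $j$, and set
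$$U_{\mu j}=x_j^\top\mathbf r^\circ,\qquad V_{\mu j}=\sum_{i\ge2}X_{ij}\mathbf r_i^-,\qquad c_j=\frac n{\sum_{i\ge2}X_{ij}^2}.$$
Because $j$ is null, $x_j$ is independent of $\varepsilon$ and of all these residual vectors.

By the KKT conditions, $\hat\beta_{\mu j}=0$ if and only if $|U_{\mu j}|\le\mu$. Suppose $b=\hat\beta_{\mu j}\ne0$, and let $u$ be $\hat\beta_\mu-\beta^\circ$ with coordinate $j$ set to zero. Monotonicity, Lemma A.1, and (F2) give
$$\|\mathbf Xu\|^2\le-b\,x_j^\top\mathbf Xu\prec|b|\,n\rho\|u\|.$$
Hence $\|u\|\prec\rho|b|$ and $x_j^\top\mathbf Xu\prec n\rho^2|b|$. The $j$th KKT condition becomes
$$U_{\mu j}=\mu\operatorname{sign}(b)+b\big(\|x_j\|^2+O_\prec(n\rho^2)\big).$$
Since $X_{1j}^2\prec1\le n\rho^2$, this proves (a). Part (b) follows from (F1) and $\|\mathbf r^\circ-\varepsilon\|\prec\sqrt M$.

Next, let $y=Y_1-X_1^\top\beta^-$, which is $\varepsilon_1+O_\prec(\rho)$ by (F1), and now let $u=\beta^\circ-\beta^-$. Subtracting the two KKT systems gives
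$$\|\mathbf Xu\|^2\le y\,X_1^\top u\prec\sqrt M\|u\|.$$
So $\|u\|\prec\sqrt M/n$ and $\|\mathbf Xu\|\prec\rho$. As $\mathbf r^\circ=(y,\mathbf r^-)-\mathbf Xu$, we obtain $\|\mathbf r^\circ-(\varepsilon_1,\mathbf r^-)\|\prec\rho$.

By Lemma A.1, the vectors $\mathbf r^-$ at the two penalties are $O_\prec(\delta\rho)$ apart, and $\|\mathbf r^-\|^2=n(1+O_\prec(\rho))$. Independence of $x_j$ now gives (c) and (d). Repeating the row deletion argument with column $j$ retained gives the final claim.

**ST.** Let $\beta^-$ be the least squares fit without row 1, and set $U_{\mu j}=n\hat\beta_{\mathrm{OLS},j}$ and $V_{\mu j}=n\beta^-_j$. Part (a) is the definition of ST, and (d) follows from (F4). Given $\mathbf X$, the difference $U_{\mu j}-G_j=[((\mathbf I+H)^{-1}-\mathbf I)G]_j$ is centered Gaussian with variance $O_\prec(p)$. This proves (b).

With $A=(\sum_{i\ge2}X_iX_i^\top)^{-1}$, the Sherman–Morrison formula gives
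$$n(\hat\beta_{\mathrm{OLS}}-\beta^-)=\frac{nAX_1}{1+X_1^\top AX_1}\big(\varepsilon_1-X_1^\top(\beta^--\beta^\star)\big).$$
Here $X_1$ is independent of $(A,\beta^-)$, $\|nA-\mathbf I\|_{\mathrm{op}}\prec\rho$, $\|\beta^--\beta^\star\|\prec\rho$, and $X_1^\top AX_1\prec\rho^2$. So each coordinate $j$ of the right side is $\varepsilon_1X_{1j}+O_\prec(\rho)$. This proves (c) and, with the sparsity bound of Lemma A.1, the final claim. ∎

## C Proof of Theorem 3.1: Exact relative instability of ST and Lasso comparisons

For a deterministic vector $u$ and matrix $A$,
$$\mathbb E\big(\varepsilon_0X_0^\top u-\langle X_0X_0^\top-\mathbf I,A\rangle\big)^2=\|u\|^2+\tfrac12\|A+A^\top\|_F^2.\tag{7}$$
Together with (4), this gives
$$\frac{n^2\sigma^2(h)}{4\delta^2}=\|\mathbb ED\|^2+O\big(\|\mathbb E[De^\top]\|_F^2\big),\tag{8}$$
$$\frac{n^2\gamma(h)}{4\delta^2}=\mathbb E\|D-D'\|^2+O\big(\mathbb E\|De^\top-D'e'^\top\|_F^2\big).\tag{9}$$

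### C.1 Limit of $\sigma^2(h)$

We first show that
$$D_S=\operatorname{sign}(\beta_S^\star)+O_\prec(\rho).\tag{10}$$
For ST this follows from (5), so consider the Lasso. For $\vartheta\in\mathbb R^s$, let $F_\mu(\vartheta)$ be the vector of fitted values from the Lasso of $\varepsilon-\mathbf X_S\vartheta$ on the null columns. By monotonicity, fitted values are 1-Lipschitz in the response. With $\vartheta_\mu=(\hat\beta_\mu-\beta^\star)_S$, the KKT conditions give, w.o.p.,
$$\mathbf X_S^\top\big(\varepsilon-\mathbf X_S\vartheta_\mu-F_\mu(\vartheta_\mu)\big)=\mu\operatorname{sign}(\beta_S^\star).\tag{11}$$

Fix $\vartheta$ with $\|\vartheta\|\le n^{-\eta/4}$. For $j\in S$, the Gaussian vector $x_j+\vartheta_j\varepsilon$ is independent of $(\varepsilon-\mathbf X_S\vartheta,\mathbf X_{S^c})$. Writing $x_j=(x_j+\vartheta_j\varepsilon)-\vartheta_j\varepsilon$ and applying (F1) and Lemma A.1 gives
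$$\|\mathbf X_S^\top F_\lambda(\vartheta)\|\prec(1+\sqrt n\|\vartheta\|)\sqrt M,\qquad \|\mathbf X_S^\top(F_\lambda-F_{\lambda+\delta})(\vartheta)\|\prec(1+\sqrt n\|\vartheta\|)\delta\rho.\tag{12}$$
Since $s$ is fixed, these bounds and the sparsity bounds hold simultaneously on an $n^{-3}$-net of the ball.

Let $\vartheta$ be the net point nearest to $\vartheta_\lambda$. By (11), (12), and the Lipschitz property, $n\|\vartheta_\lambda\|\prec\sqrt n+n\rho\|\vartheta_\lambda\|$. Hence $\|\vartheta\|\prec n^{-1/2}$, and the second bound in (12) is $O_\prec(\delta\rho)$.

Also, $F_{\lambda+\delta}(\vartheta)-F_{\lambda+\delta}(\vartheta_{\lambda+\delta})=\mathbf X_{S^c}u$, where $\|u\|_0\prec M$ and $\|u\|\prec\|\vartheta-\vartheta_{\lambda+\delta}\|$. By (F2), $\|\mathbf X_S^\top\mathbf X_{S^c}u\|\prec n\rho\|u\|$. Subtracting the two instances of (11) and dividing by $\delta$ therefore gives
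$$(\mathbf I+H_{SS})D_S=\operatorname{sign}(\beta_S^\star)+O_\prec(\rho+\rho\|D_S\|),$$
which proves (10).

Negating a null column $x_j$ preserves the law of the data and negates only the $j$th entries of $D$ and $e$. Hence $\mathbb ED_j=0$ for null $j$, and $\|\mathbb ED\|^2\to s$.

By the same symmetry, $\mathbb E[De^\top]$ vanishes outside its $S\times S$ block and its diagonal. The block is $O_\prec(\rho)$. By exchangeability, each null diagonal entry equals $q^{-1}\mathbb E[D_{S^c}^\top e_{S^c}]\prec M/(q\sqrt n)$. Since $M\le2q$, we get $\|\mathbb E[De^\top]\|_F\to0$. Now (8) gives the limit of $\sigma^2(h)$.

### C.2 Reduction of $\gamma(h)$ to coordinates near the thresholds

Define
$$\mathcal I=\{u\in\mathbb R:\lambda\le|u|\le\lambda+\delta\},\qquad\pi_n=\int_{\mathcal I}f=\frac\Delta q,\qquad w=n^a(1+\delta\rho),$$
and let $\mathcal C$ be the set of null $j$ with $\operatorname{dist}(V_{\lambda j},\mathcal I)\le w$. We have $f\asymp f(\lambda)$ on $[\lambda,\lambda+\sqrt{n/\log n}]$. This, Lemma 2.3(d), and (F3) give
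$$\delta f(\lambda)=O(\pi_n\log n),\qquad\mathbb P(j\in\mathcal C)=O(n^a\pi_n\log n).\tag{13}$$

By Lemma 2.3(a,c) and Lemma A.1, w.o.p. the four fits (two penalties, two data sets) have a common sign at every $j\notin\mathcal C$. For ST, $D-D'$ thus vanishes outside $\mathcal C$.

For the Lasso, let $I$ be the set of $j\notin\mathcal C$ where the common sign is nonzero. By (5),
$$(D-D')_I=-\big(H(D-D')\big)_I-\tfrac1n\big(X_1X_1^\top D'-X_1'X_1'^\top D'\big)_I .$$
Since $X_1$ is independent of $D'$ and $X_1'$ is independent of $D$, we have $X_1^\top D'\prec\sqrt M$ and $X_1'^\top D'\prec\sqrt M(1+\|D-D'\|)$. Using $|I|\prec M$ and (F2), and absorbing the small multiple of $\|(D-D')_I\|$ into the left side, we get
$$\|(D-D')_{\mathcal C^c}\|\prec\rho\|(D-D')_{\mathcal C}\|+M/n .$$

For both estimators, Lemmas 2.3 and A.1 give $\|De^\top-D'e'^\top\|_F\prec\rho\|D-D'\|+M/n$. So (9) becomes
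$$\frac{n^2\gamma(h)}{4\delta^2}=(1+o(1))\,\mathbb E\|(D-D')_{\mathcal C}\|^2+O\Big(\frac{n^aM^2}{n^2}\Big).\tag{14}$$

### C.3 Contribution of one coordinate

Fix a null $j$. Put $V=V_{\lambda j}$, $\omega=V_{\lambda+\delta,j}-V$, $\xi=\varepsilon_1X_{1j}$, and $\xi'=\varepsilon_1'X_{1j}'$. Let
$$\psi=\operatorname{soft}_\lambda-\operatorname{soft}_{\lambda+\delta},\qquad\Psi=\psi(V+\xi)-\psi(V+\xi').$$
Let $\tilde\Psi$ be $\Psi$ with $V+\omega$ in place of $V$ in the two $\operatorname{soft}_{\lambda+\delta}$ terms.

If $j\notin\mathcal C$, then $\Psi=0$ w.o.p. If $j\in\mathcal C$, the four thresholded values in Lemma 2.3(a) are $O(n^a\delta)$ w.o.p. Since $\delta\rho^2\le n^{-\eta}$ for the Lasso, in this case
$$\delta(D_j-D_j')=c_j\tilde\Psi+O_\prec(\rho+n^{a-\eta}).\tag{15}$$

The difference $\tilde\Psi-\Psi$ is a second difference of the nondecreasing 1-Lipschitz function $\operatorname{soft}_{\lambda+\delta}$. Its magnitude is at most $\min(|\omega|,|\xi-\xi'|)$, and w.o.p. it vanishes unless $\big||V|-\lambda-\delta\big|\le w$. Therefore
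$$\mathbb E(\tilde\Psi-\Psi)^2=O\big(n^a\min(\delta\rho,1)^2\,wf(\lambda)\big)=O\big(n^{2a}\delta\rho f(\lambda)\big)=o(\pi_n).$$
Combining this with (13) and (15),
$$\mathbb E\big(\delta(D_j-D_j')\mathbf 1\{j\in\mathcal C\}-\Psi\big)^2=o(\pi_n+\mathbb E\Psi^2).\tag{16}$$

We now compute $\mathbb E\Psi^2$. The derivative of $\psi$ is $\mathbf 1_{\mathcal I}$, so $\Psi^2$ is the area of the set of $(u,v)\in\mathcal I^2$ with both $u$ and $v$ between $V+\xi$ and $V+\xi'$. Given $(\xi,\xi')$, this condition confines the independent variable $V$ to an interval of length $(|\xi-\xi'|-|u-v|)_+$ lying within $O_\prec(1)$ of $u$.

The characteristic function of $\xi-\xi'$ is $(1+x^2)^{-1}$, so $|\xi-\xi'|$ is standard exponential. By (F3),
$$\mathbb E\Psi^2\sim\iint_{\mathcal I^2}f(u)e^{-|u-v|}\,dv\,du\sim2\int_\lambda^{\lambda+\delta}f(u)\big(2-e^{-(u-\lambda)}-e^{-(\lambda+\delta-u)}\big)\,du.$$
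The second step holds because pairs of opposite sign contribute at most $e^{-2\lambda}$ times as much as pairs of equal sign.

If $\delta\le n^{1/4}$, then $f$ is constant up to a factor $1+o(1)$ on the range of integration, and the last expression is asymptotic to $\kappa(\delta)\pi_n$. If $\delta>n^{1/4}$, it equals $2\pi_n+O(f(\lambda))$, which is again asymptotic to $\kappa(\delta)\pi_n$ by (13). Since $\kappa(\delta)=\Theta(1)$, (16) yields
$$\mathbb E\|(D-D')_{\mathcal C}\|^2\sim\kappa(\delta)\Delta/\delta^2 .$$
By (13), $\Delta/\delta^2\ge cm/(n\log^{3/2}n)$. As $M=O(n^{1-\eta})$, the last term of (14) is $o(\Delta/\delta^2+1/n)$. This proves the formula for $\gamma(h)$, and (1) follows.

### C.4 Single algorithms

With $u=\hat\beta_\mu-\beta^\star$, the centered squared error loss is
$$(\varepsilon_0^2-1)-2\varepsilon_0X_0^\top u+\langle X_0X_0^\top-\mathbf I,uu^\top\rangle .$$
The three terms are orthogonal as functions of $Z_0$, so $\sigma^2\ge2$. By (7) and the final claim of Lemma 2.3, $\gamma\prec M/n^2$. Hence $r\prec M/n=O(n^{-\eta})$, and $r\to0$. ∎

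## D Preparations for the Cross-validation Proofs

Under the assumptions of Section 4, $d\prec M$, so $\rho\prec\sqrt{M/n}$. A subscript $l$ on $D,e,G,H$ indicates training on $B_l$. Define
$$\xi_l=\frac1{\sqrt N}\sum_{i\in B_l'}\varepsilon_iX_i,\qquad Q_l=\frac1{\sqrt N}\sum_{i\in B_l'}(X_iX_i^\top-\mathbf I),\qquad T=\sum_{l=1}^k\big(\xi_l^\top D_l-D_l^\top Q_le_l\big).$$
Let $\hat v$ be the chosen variance estimator applied to the values $\ell_i=X_i^\top D_l(\varepsilon_i-X_i^\top e_l)$, $i\in B_l'$. By (4),
$$\sqrt N(\hat R-R)=-\frac{2\delta}nT,\qquad\hat\sigma=\frac{2\delta}n\sqrt{\hat v},\qquad R=\frac{2\delta}{nk}\sum_{l}D_l^\top e_l.\tag{17}$$
For either estimator, $\sqrt{\hat v}$ is a seminorm of $(\ell_i)$ bounded by $(2N^{-1}\sum_i\ell_i^2)^{1/2}$.

Define $g\in\mathbb R^p$ by $g_S=\operatorname{sign}(\beta_S^\star)$ and $g_j=\operatorname{sign}(G_j)\mathbf 1\{|G_j|>\lambda\}$ for null $j$. Write $g^{(l)}$ for its version on $B_l$. If $m\to\infty$, then $\|g\|^2/m\to1$ in $L^1$ by (F3) and (F4).

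**Lemma D.1 (Sign approximation).** *With $\varsigma=\operatorname{sign}(\hat\beta_\lambda)$, both $\mathbb E\|\varsigma-g\|^2$ and $\mathbb E\|D-g\|^2$ are $O_\prec(M\rho)$.*

**Proof.** Let $J$ be the set of null $j$ with $\big||G_j|-\lambda\big|\le n^a\sqrt d$. By (F3), $\mathbb E|J|=O(n^a(1+t)m\rho)$. By Lemma 2.3(a,b), w.o.p. both fits have sign $g_j$ at every $j\notin J$. So $\|\varsigma-g\|^2\le4|J|$.

By Lemma 2.3(c), the thresholded values at the two penalties differ by $O_\prec(1)$. If their signs differ, both are therefore $O_\prec(1)$, and so is $D_j$. At all other coordinates, either $D_j=\varsigma_j=0$ or (5) applies. By (F2), $\|D-\varsigma\|^2\prec|J|+\rho^2M$. Since $a$ is arbitrary, the claims follow. ∎

## E Proof of Theorem 4.1: Many folds reverse the comparison

Since $k\le n+1$, we have $M=O(n^{(1-\eta)/2})$.

**All fits have the same signs.** Each $B_l$ with $l\ne1$ arises from $B_1$ by $n_0$ single replacements. Apply Lemma 2.3(c) to each replacement. In total, $U_{\mu j}$ changes by
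$$G_{lj}-G_{1j}+O_\prec(n_0\rho)\prec\sqrt{n_0},$$
where we used $n_0\rho^2\prec M/k\le1$.

So w.o.p. all $2k$ fits have the same sign at a null $j$ unless $\big||V_{\lambda j}|-\lambda\big|\le n^a\sqrt{n_0}$, with $V_{\lambda j}$ computed from $B_1$. By (F3), the expected number of such $j$ is $O(n^a(1+t)m/\sqrt k)=o(1)$. We may therefore work on the event that all fits share one sign vector $\varsigma$, with support $I\supseteq S$ and $|I|\prec M$.

**Expansion.** On this event, $D_l$ and $e_l$ vanish outside $I$. With $\bar\mu=\lambda+\delta/2$, their restrictions to $I$ are
$$\begin{aligned}\text{Lasso:}&\quad D_l=(\mathbf I+H_{l,II})^{-1}\varsigma_I,&ne_l&=(\mathbf I+H_{l,II})^{-1}(G_l-\bar\mu\varsigma)_I,\\ \text{ST:}&\quad D_l=\varsigma_I,&ne_l&=\big((\mathbf I+H_l)^{-1}G_l-\bar\mu\varsigma\big)_I .\end{aligned}$$
By (F1), entrywise,
$$H_l\prec n^{-1/2},\quad H_l-H_1\prec(nk)^{-1/2},\quad G_l\prec\sqrt n,\quad G_l-G_1\prec\sqrt{n/k}.$$
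The inverted matrices have dimension $O_\prec(M)$, so they are within $O_\prec(M/\sqrt n)$ of the identity in the $\ell_\infty$ operator norm. The resolvent identity then gives, entrywise on $I$,
$$D_l-\varsigma\prec\frac M{\sqrt n},\qquad D_l-D_1\prec\frac M{\sqrt{nk}},\qquad e_l\prec\frac1{\sqrt n},\qquad e_l-e_1\prec\frac1{\sqrt{nk}},$$
$$ne_l-(G_1-\lambda\varsigma)\prec M+\sqrt{n/k}.\tag{18}$$

The entries of $\xi_l$ and $Q_l$ are $O_\prec(k^{-1/2})$, and those of $\sum_l\xi_l$ and $\sum_lQ_l$ are $O_\prec(1)$. Hence each of
$$\sum_l\xi_l^\top(D_l-D_1),\quad\Big(\sum_l\xi_l\Big)^{\!\top}(D_1-\varsigma),\quad\sum_l\langle Q_l,D_le_l^\top-D_1e_1^\top\rangle,\quad D_1^\top\Big(\sum_lQ_l\Big)e_1$$
is $O_\prec(M^2/\sqrt n)$. Also $\sum_l\xi_l=G_1/\sqrt n+O_\prec(k^{-1/2})$ entrywise. Thus
$$T=\varsigma^\top G_1/\sqrt n+O_\prec(M^2/\sqrt k).$$

For $i\in B_l'$, the point $Z_i$ is independent of the fits on $B_l$. By (F1), $\ell_i=\varepsilon_iX_i^\top\varsigma+O_\prec(M^{3/2}/\sqrt n)$. Applied to the leading terms, the variance estimator equals $\varsigma^\top\hat C\varsigma$, where $\hat C$ is the corresponding covariance estimator for the vectors $\varepsilon_iX_i$. By (F1), $\hat C-\mathbf I\prec k^{-1/2}$ entrywise. So $\hat v=|I|+O_\prec(M^2/\sqrt k)$.

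From (17) and (18), we also have $n^{3/2}R/(2\delta)=\varsigma^\top G_1/\sqrt n-t|I|+O_\prec(M^2/\sqrt k)$.

Lemma D.1 lets us replace $\varsigma$ by $g^{(1)}$. Put $\Gamma=G_1^\top g^{(1)}/\sqrt n$ and $\hat m=\|g^{(1)}\|^2$. Up to additive errors $O_P(Mn^{-c})$,
$$T=\Gamma,\qquad\hat v=\hat m,\qquad\frac{n^{3/2}}{2\delta}R=\Gamma-t\hat m,\qquad\frac{n^{3/2}}{2\delta}\hat R=-t\hat m.\tag{19}$$
The last relation follows from the others, (17), and $n/N=1-1/k$.

**Conclusion.** If $m\to\infty$, then (F3), (F4), and Chebyshev's inequality give $\hat m/m\to1$ and $\Gamma/(2q\varphi(t))\to1$ in probability. This proves (a).

Under the conditions of (b), (19) gives $\sqrt N\hat R/\hat\sigma=-(1+o_P(1))t\sqrt m$, so $\mathrm{CI}\subset(-\infty,0)$ with probability tending to one. Moreover,
$$\Gamma-t\hat m=\sum_{j>s}\Big(\frac{|G_{1j}|}{\sqrt n}-t\Big)_+-st+O_P(1).$$
Given the noise, the sum has mean $\Theta(m/t)$ and variance $O(m/t^2)$. It dominates the other terms and the error in (19), so $\mathbb P(R>0)\to1$. This proves (b).

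For fixed $p$, $G_1/\sqrt n\xrightarrow{d}\mathcal N(0,\mathbf I_p)$. Part (c) follows from (19) and the continuous mapping theorem. ∎

## F Proof of Theorem 4.2: Exact asymptotic coverage

If $k\ge(1+t)^2$, then $\Lambda\asymp(1+t)\sqrt k$. Consequently, for every $k$,
$$1+\Lambda\ge c\sqrt k/(1+t).\tag{20}$$
It suffices to argue along subsequences. If $k\ge M^2n^{\eta/2}$, then $\Lambda\to\infty$, and Theorem 4.1(a), applied with $\eta/2$, gives (3). We therefore assume
$$km\le n^{1-\eta}\qquad\text{and}\qquad k\le M^2n^{\eta/2}.\tag{21}$$

### F.1 Reduction to independent coordinates

Let $T^\circ=\sum_{j>s}T_j$, where $T_j=\sum_l\xi_{lj}g^{(l)}_j$. By (7) and Lemmas A.1 and D.1, each term $\xi_l^\top(D_l-g^{(l)})-D_l^\top Q_le_l$ has second moment $O_\prec(M\rho/k)$. By Minkowski's inequality, their sum has second moment $O_\prec(kM\rho)$, and $kM\rho\prec m\sqrt k\,n^{-\eta/2}$ by (21). The signal coordinates contribute a centered term of variance $s$. Thus
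$$T=T^\circ+O_P\big(1+n^{-\eta/5}m^{1/2}k^{1/4}\big).\tag{22}$$

By the same lemmas, replacing $\ell_i$ with $\varepsilon_iX_i^\top g^{(l)}$ changes $\sqrt{\hat v}$ by $o_P(\sqrt m)$. Given $Z_{B_l}$, the new values in fold $l$ are distributed as $\|g^{(l)}\|$ times $n_0$ i.i.d. products of two independent standard normals, and $n_0\ge n^\eta$. After division by $m$, their mean square tends to 1 and their squared mean tends to 0, both in $L^1$. Averaging over folds gives $\hat v/m\to1$ in probability.

Now condition on all the noise variables. The $T_j$ become i.i.d. and centered, each distributed as
$$\sum_l\zeta_l\,\chi(W-\zeta_l),\qquad W=\sum_l\zeta_l,\quad\chi(x)=\operatorname{sign}(x)\mathbf 1\{|x|>\theta\},\quad\theta=t\sqrt{1-1/k}.$$
Here the $\zeta_l\sim\mathcal N(0,w_l)$ are independent, and w.o.p.
$$w_l=\frac1N\sum_{i\in B_l'}\varepsilon_i^2=\frac{1+O(n^{-c})}k\quad\text{for all }l.$$
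The conditional estimates below are uniform on this event.

### F.2 The case $k^2=o(m)$

The diagonal terms of $\mathbb ET_j^2$ sum to $(1+o(1))2\bar\Phi(t)$. For $l\ne l'$, condition on $W^\circ=W-\zeta_l-\zeta_{l'}$. Gaussian integration by parts gives
$$\mathbb E[\zeta_l\,\chi(W^\circ+\zeta_l)\mid W^\circ]=w_l\sum_\pm f_l(\pm\theta-W^\circ),$$
where $f_l$ is the density of $\zeta_l$. So the $(l,l')$ term of $\mathbb ET_j^2$ is $w_lw_{l'}$ times the joint density of $(W-\zeta_l,W-\zeta_{l'})$, summed over the four points $(\pm\theta,\pm\theta)$.

Replacing every $w_l$ by $1/k$ changes the covariance matrix of this pair by a factor $1+O(n^{-c})$ in the semidefinite order. A density value whose exponent has magnitude at most $\log^2n$ therefore changes by a factor $1+o(1)$. Any other value is negligible both before and after the replacement.

With equal weights, the variances are $(k-1)/k$ and the correlation is $(k-2)/(k-1)$. The $k(k-1)$ off-diagonal terms then sum to
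$$2\varphi(t)\frac{k-1}{\sqrt{2k-3}}\left[\varphi\Big(\frac t{\sqrt{2k-3}}\Big)+\varphi\big(t\sqrt{2k-3}\big)\right]=2\bar\Phi(t)\Lambda .$$
Hence $q\,\mathbb ET_j^2\sim m(1+\Lambda)$.

Since $\zeta_l$ is independent of $W-\zeta_l$, Minkowski's inequality gives $q\,\mathbb ET_j^4=O(k^2m)=o(m^2)$. By Lyapunov's theorem, $T^\circ/\sqrt{m(1+\Lambda)}\xrightarrow{d}\mathcal N(0,1)$. By (20), the error in (22) is of smaller order. With (17), this proves the central limit theorem, and uniform convergence of distribution functions gives (3).

### F.3 The case $k^2\ge cm$

Now $k/(1+t)^2\to\infty$, so $\Lambda\to\infty$ and we must show that the coverage vanishes. Write
$$T_j=W\chi(W)-\sum_lJ_l,\qquad J_l=\zeta_l\big(\chi(W)-\chi(W-\zeta_l)\big).$$
Since $\chi$ is nondecreasing, $J_l\ge0$. As $\mathbb ET_j=0$, it follows that $\mathbb E|T_j|\le2\mathbb E|W|=O(1)$. Put $\nu=q\varphi(t)/\sqrt k$ and pass to a further subsequence on which one of the following holds.

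**Suppose $\nu\ge c$.** By (22) and $\hat v/m\to1$, there is a deterministic $L=o(\sqrt{k\nu})$ such that
$$\mathbb P(R\in\mathrm{CI})\le\mathbb P(|T^\circ|\le L)+o(1).$$
Write $\mathcal Q(X,x)=\sup_y\mathbb P(y\le X\le y+x)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for a sum $T^\circ$ of $q$ i.i.d. variables $T_j$ and $0<L_0\le L_1$,
$$\mathcal Q(T^\circ,L_1)\le\frac{CL_1}{L_0\sqrt{q\,(1-\mathcal Q(T_j,L_0))}}\tag{23}$$
with a universal constant $C$.

Fix $A\ge1$ and put $L_0=A\bar\Phi(A+1)\sqrt k/5$. The variables $\zeta_l^\perp=\zeta_l-w_lW/\sum_iw_i$ are jointly independent of $W$, and $\max_l|\zeta_l^\perp-\zeta_l|=O_P(1/k)$. By the law of large numbers, with probability tending to one, at least $k\bar\Phi(A+1)/2$ of them exceed $A/\sqrt k$.

Independently, the event $\theta<W\le\theta+A/\sqrt k$ has probability $(1+o(1))A\varphi(t)/\sqrt k$. When both events occur, each of those indices has $J_l\ge\zeta_l\ge\zeta_l^\perp>A/\sqrt k$. Since $\theta=o(\sqrt k)$, this forces $T_j<-2L_0$.

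On the other hand, $\mathbb P(|T_j|\le L_0)\to1$ by Markov's inequality. No interval of length $L_0$ meets both $(-\infty,-2L_0)$ and $[-L_0,L_0]$, so $q(1-\mathcal Q(T_j,L_0))\ge A\nu/2$ eventually. Taking $L_1=L_0+2L$ in (23) gives
$$\mathbb P(|T^\circ|\le L)\le\frac{C(1+2L/L_0)}{\sqrt{A\nu}}\le\frac{C}{\sqrt{Ac}}+o(1).$$
Letting $A\to\infty$ shows that the coverage tends to zero.

**Suppose $\nu\to0$.** Fix $A\ge1$. With probability $1-O(A\nu)=1-o(1)$, no null coordinate has $\big||W|-\theta\big|\le A/\sqrt k$. On this event, $J_l\ne0$ requires $|\zeta_l|>A/\sqrt k$.

In addition, $J_l\le2|\zeta_l|$, and $J_l\ne0$ requires the independent variable $W-\zeta_l$ to lie within $|\zeta_l|$ of $\pm\theta$. Its density there is at most $C\varphi(t)e^{2t|\zeta_l|}$. Therefore
$$\mathbb E\big[J_l;|\zeta_l|>A/\sqrt k\big]\le C\varphi(t)\,\mathbb E\big[\zeta_l^2e^{2t|\zeta_l|};|\zeta_l|>A/\sqrt k\big]\le\frac{C\varphi(t)}{Ak}.$$
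Since $A$ is arbitrary, Markov's inequality shows that the $J_l$, summed over all folds and null coordinates, total $o_P(q\varphi(t))$.

By Chebyshev's inequality, the terms $W\chi(W)$ sum to $(2+o_P(1))q\varphi(t)$. By (21), the error in (22) is $o_P(m)$. Thus
$$\frac T{\sqrt{\hat v}}=(1+o_P(1))\frac{\varphi(t)}{\bar\Phi(t)}\sqrt m\to\infty$$
in probability, and the coverage again tends to zero. ∎
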